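# Tensor Deflation for CANDECOMP/PARAFAC Can Amplify Small Noise Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank splitting computes a CANDECOMP/PARAFAC decomposition (CPD) by repeatedly fitting a tensor with two smaller blocks. We determine how much this recursion can amplify noise. The setting is real $R\times R\times R$ tensors with invertible factor matrices, in the small-noise limit, with no final joint refinement.

If two factor matrices have condition numbers $\kappa_1$ and $\kappa_2$, a splitting tree of height $h$ amplifies noise by at most $(\kappa_1\kappa_2)^{h-1}$. For every tree that ends in rank-2 blocks, this is sharp up to an absolute constant in the base. Rank-1 and rank-2 deflation in a prescribed order can amplify noise exponentially in $R$, even when all three condition numbers are bounded. With condition numbers $O(R^4)$, rank-2 deflation can lose a factor $R^{R/2-2}$ even if every step is solved to global optimality. On the other hand, some tree adapted to the true factors always has amplification bounded in terms of $\kappa_1$ and $\kappa_2$ alone.

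## I. Introduction

For matrices, deflation costs no accuracy: removing the leading singular component $R$ times yields a best rank-$R$ approximation. For tensors, removing a best rank-1 term need not even lower the rank [1].

Phan, Tichavský and Cichocki [2]–[4] avoided this obstacle by fitting two blocks at once, of multilinear ranks $(K,K,K)$ and $(R-K,R-K,R-K)$. Their rank-splitting theorem [4, Theorem 1] shows that an exact fit divides the rank-1 terms between the blocks when two factor matrices have full column rank. The error analysis in [3] reports only a marginal loss relative to the ordinary CPD. The simulations in [4] compare the extracted components with the Cramér–Rao induced bound (CRIB) [5].

A complete CPD needs many splits, and each inherits the errors of its predecessors. This paper determines how far the rank-splitting theorem survives small noise, for real $R\times R\times R$ tensors with invertible factors.

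- Theorem 1 gives the worst-case amplification along a prescribed tree that ends in rank-2 blocks. Each level costs, up to a constant, the product of two condition numbers.
- Theorem 2 shows that a better optimiser is no remedy. With polynomially conditioned factors, globally optimal steps can still lose $R^{\Omega(R)}$.
- Theorem 3 shows that a suitable tree removes the dependence on $R$. This is an existence result, since the tree depends on the true factors.

For nearly orthogonally decomposable symmetric tensors, deflation errors are known not to accumulate [6], [7]. The closest negative result is that of Beltrán, Breiding and Vannieuwenhoven [8], who proved that pencil-based algorithms are unstable. Their instability comes from reducing the tensor to two slices, whereas rank splitting uses every slice. Evert, Vandecappelle and De Lathauwer [9] split recursively by generalised eigenspaces, and bound the noise level at which eigenvalue clusters remain separated. We know of no earlier lower bound on error accumulation in least-squares rank splitting.

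Our examples are in the spirit of Wilkinson's growth example for Gaussian elimination [10]. The use of tangent spaces to measure sensitivity follows [11].

Section II linearises the recursion, and Section III states the results. Section IV presents the extremal tensors, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

Calligraphic letters denote tensors, $\circ$ is the outer product, and $\times_k$ applies a matrix in mode $k$. Norms of tensors and of their slices are Frobenius norms. Norms of factor matrices and other linear maps are operator norms, and $\operatorname{cond}$ is the spectral condition number. The standard basis vectors are $e_r$.

The data are $\mathcal Y+\varepsilon\mathcal E$, where

$$\mathcal Y=\sum_{r=1}^R a_r\circ b_r\circ c_r,\qquad R\ge3,$$

and $A=[a_r]$, $B=[b_r]$, $C=[c_r]$ are invertible real $R\times R$ matrices. For an index set $S$, let $\mathcal Y_S$ be the corresponding partial sum, and $A_S,B_S$ the corresponding column submatrices.

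A *split* of a tensor $\mathcal Z$ of multilinear rank $(m,m,m)$ is defined as in [4]. The tensor is compressed to size $m\times m\times m$ with orthonormal bases, and one solves

$$\min\ \|\mathcal Z-\mathcal G-\mathcal H\| \tag{1}$$

over $\mathcal G$ and $\mathcal H$ of multilinear ranks at most $(K,K,K)$ and $(m-K,m-K,m-K)$. The residual is discarded.

The tensors $a_i\circ b_k\circ c_l$ form a basis, from which we build three kinds of subspaces.

- $\mathsf V_S$ is spanned by the basis tensors with $i,k,l\in S$.
- $\mathsf T$ is spanned by those in which at least two indices coincide. It is the tangent space of the CP model. Put $\mathsf T_S=\mathsf T\cap\mathsf V_S$.
- For a partition $S=S'\cup S''$ into nonempty sets, $\mathsf N_{S',S''}$ is the orthogonal complement of $\mathsf T_S+\mathsf V_{S'}+\mathsf V_{S''}$ in $\mathsf V_S$.

We call $\mathcal X\in\mathsf V_S$ an *error* of a smooth curve $\mathcal Z(\varepsilon)$ with $\mathcal Z(0)=\mathcal Y_S$ if $\dot{\mathcal Z}(0)-\mathcal X\in\mathsf T$.

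**Lemma 1 (One split).** *Let $\mathcal Z(\varepsilon)$ be such a curve, of multilinear rank $(m,m,m)$ with $m=|S|\ge3$, and with error $\mathcal X$. The following hold for all small $\varepsilon$.*

*(a) For each partition $S=S'\cup S''$ with $|S'|=K$, problem (1) has a unique minimiser within a fixed neighbourhood of $(\mathcal Y_{S'},\mathcal Y_{S''})$, and it is smooth in $\varepsilon$. Global minimisers of (1) exist and are among these.*

*(b) Write*

$$\mathcal X\equiv\mathcal D+\mathcal X'+\mathcal X''\pmod{\mathsf T},\qquad \mathcal D\in\mathsf N_{S',S''},\ \ \mathcal X'\in\mathsf V_{S'},\ \ \mathcal X''\in\mathsf V_{S''}. \tag{2}$$

*Then the residual of this minimiser is $\varepsilon\mathcal D+O(\varepsilon^2)$, and its two blocks have errors $\mathcal X'$ and $\mathcal X''$.*

*Proof.* See Appendix A.

A *splitting tree* has root $\{1,\dots,R\}$ and partitions each set of three or more indices into two nonempty children. Its *height* $h$ is the largest number of splits on a path. It is *paired* if every leaf has two indices. Rank-2 deflation has $h=R/2-1$, and rank-1 deflation has $h=R-2$. Repeated halving has the least possible height, $\lceil\log_2R\rceil-1$.

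Following a tree means taking the minimiser of Lemma 1 at each node. For small $\varepsilon$ the leaf blocks have rank 1 or 2, and their sum $\hat{\mathcal Y}$ is the computed CPD.

Define linear maps on $\mathsf V_S$ by $L_S=0$ at leaves and, in the notation of (2),

$$L_S\mathcal X=\mathcal D+L_{S'}\mathcal X'+L_{S''}\mathcal X''. \tag{3}$$

At a leaf, $\mathsf V_S=\mathsf T_S$. By induction, $L_S$ is well defined, vanishes on $\mathsf T_S$, and satisfies $\mathcal X-L_S\mathcal X\in\mathsf T_S$. If $L$ is the map at the root, Lemma 1 gives

$$\mathcal Y+\varepsilon\mathcal E-\hat{\mathcal Y}=\varepsilon L\mathcal E+O(\varepsilon^2).$$

The *growth factor* is $g=\|L\|\ge1$. For the joint least-squares CPD, the corresponding map is the orthogonal projector onto $\mathsf T^\perp$, which has norm 1.

## III. Growth Factor of Rank Splitting

### A. Prescribed trees

A local optimiser may return any of the minimisers in Lemma 1, depending on its initialisation. We therefore fix the tree first.

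**Theorem 1 (Sharp growth rate).** *Fix a splitting tree of height $h$, and let $1\le\kappa_1\le\kappa_2$ and $\kappa\ge1$.*

*(a) If $\operatorname{cond}A\le\kappa_1$ and $\operatorname{cond}B\le\kappa_2$, then $g\le(\kappa_1\kappa_2)^{h-1}$.*

*(b) If the tree is paired, some tensor satisfying these two conditions has $g\ge(\kappa_1\kappa_2/5000)^{h-1}$. As in (a), no bound is imposed on $\operatorname{cond}C$.*

*(c) Some tensor with $A=I$ and $\operatorname{cond}B,\operatorname{cond}C\le\kappa$ has $g\ge(\kappa/26)^n$. Here $n=h-1$ for a paired tree, and $n=\lfloor(h-1)/2\rfloor$ otherwise.*

*Proof.* See Appendix B.

Parts (a) and (b) give a quantitative form of the hypothesis in [4] that two factor matrices have full column rank.

Now bound all three condition numbers by a fixed $\kappa>26$. By (a) and (c), the worst-case growth is $2^{\Theta(R)}$ for rank-1 and rank-2 deflation. It is polynomial in $R$ for repeated halving, and no tree fixed in advance avoids polynomial growth.

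### B. Globally optimal steps

Solving (1) globally lets the data choose the tree, much as pivoting does in Gaussian elimination.

**Theorem 2 (Global minimisers).** *Let $R\ge6$ be even. Consider rank-2 deflation in which every step returns a global minimiser of (1) with $K=2$.*

*(a) There are a tensor $\mathcal Y$ with $A=I$ and $\operatorname{cond}B,\operatorname{cond}C\le100R^4$, and a tensor $\mathcal E$ of norm 1, such that for all sufficiently small $\varepsilon>0$ every run satisfies*

$$\|\mathcal Y+\varepsilon\mathcal E-\hat{\mathcal Y}\|\ge R^{R/2-2}\,\varepsilon .$$

*(b) For any $\mathcal Y$, any $\mathcal E$ of norm 1 and all sufficiently small $\varepsilon>0$, the left side is at most $R^{3\Gamma^2}\varepsilon$, where $\Gamma=\operatorname{cond}A\cdot\operatorname{cond}B\cdot\operatorname{cond}C$.*

*Proof.* See Appendix C.

In (a), the rank-$R$ tensor $\mathcal Y$ itself fits the data with error $\varepsilon$. By (b), any example with this much growth needs condition numbers that grow as a power of $R$.

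### C. Trees adapted to the factors

**Theorem 3 (Growth independent of the rank).** *There is an absolute constant $c$ with the following property. If $\operatorname{cond}A,\operatorname{cond}B\le\kappa$, then some splitting tree, depending only on $A$ and $B$, has*

$$g\le\exp\big(c\,(1+\log^2\kappa)\big).$$

*Proof.* See Appendix D.

## IV. Examples

The first two examples share their indexing. Take a longest path $S_1\supset\dots\supset S_{h+1}$ of the tree, put $F_t=S_t\setminus S_{t+1}$, and let $n$ be as in Theorem 1(c). For $t\le n$, choose indices as follows.

- If the tree is paired, choose distinct $\alpha_t,\beta_t\in F_t$.
- Otherwise, choose $\beta_t\in F_{2t-1}$ and $\alpha_t\in F_{2t}$.

Choose also three distinct indices $\beta_{n+1},\beta_{n+2},j\in S_h$. Write $s_t=e_{\beta_t}$ and $d_t=e_{\alpha_t}$. Factor columns not listed below are those of the identity.

**Example 1 [Three uniformly conditioned factors].** For $0<\xi\le1$ and $t\le n$, set

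$$b_{\alpha_t}=s_{t+1}+\xi(s_t+d_t),\qquad c_{\alpha_t}=s_{t+1}+s_{t+2}+\xi d_t .$$

The noise $\mathcal E=e_j\circ s_1\circ s_2$ has a single nonzero entry. Removing $\alpha_t$ and $\beta_t$ moves this entry one position along the chain and multiplies it by $-\mu$, where

$$\mu=\frac1{\xi(5+2\xi^2)}.$$

Both $B$ and $C$ have condition number at most $\kappa=(5+\xi^2)/\xi$.

The growth also affects the estimated components. For a paired tree, identity (7) below shows that $e_j\circ b_{\alpha_n}\circ c_{\alpha_n}$ has coefficient $\pm\mu^n$ in $\mathcal E-L\mathcal E$. This coefficient is the first-order change in the $j$th entry of $a_{\alpha_n}$. Under white Gaussian noise of variance $\varepsilon^2$, the linearised mean squared angular error of $a_{\alpha_n}$ is therefore at least $\mu^{2n}\varepsilon^2$.

The CRIB is the same quantity for the joint least-squares fit, which projects the noise orthogonally onto $\mathsf T$. Each coefficient functional has norm at most $\|B^{-1}\|\|C^{-1}\|\le\kappa^2$, so the CRIB is at most $R\kappa^4\varepsilon^2$.

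For instance, take rank-2 deflation with $R=100$ and $\xi=0.1$. The condition numbers are at most $50.1$, yet $g>2\cdot10^{14}$, and the first-order loss against the CRIB exceeds 190 dB.

**Example 2 [Two condition numbers multiply].** Let the tree be paired. Put $u_{n+1}=s_{n+1}$, $u_{n+2}=s_{n+2}$, and $u_t=s_t+\frac12u_{t+1}$ for $t\le n$. For $t\le n$, set

$$a_{\alpha_t}=s_{t+1}+\xi_1(s_t+d_t),\quad b_{\alpha_t}=u_{t+2}+\xi_2(s_t+d_t),\quad b_{\beta_t}=u_t,\quad c_{\alpha_t}=e_j+\zeta d_t ,$$

where $0<\xi_1\le1$, $0<\xi_2\le\frac1{10}$ and $\zeta>0$. The noise is $\mathcal E=s_1\circ u_2\circ e_j$. As $\zeta\to0$, each of the first $n$ splits on the path amplifies the error by at least $1/(32\xi_1\xi_2)$.

**Example 3 [The noise selects the order].** Let $R=2n\ge6$ and $\xi=1/(6n)$. Index the components by $(t,\tau)$, with $1\le t\le n$ and $\tau=\pm1$.

Take an orthonormal basis $s_1,\dots,s_n,d_1,\dots,d_{n-2},f_+,f_-$ in mode 2, and put $d_{n-1}=0$. Take an orthonormal basis $q_+,q_-,w_{t,\tau}$ $(t<n)$ in mode 3. Let $A=I$, $b_{n,\tau}=f_\tau$, $c_{n,\tau}=q_\tau$, and for $t<n$

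$$b_{t,\tau}=\xi s_t+\tau(\xi^2d_t+s_{t+1})+f_\tau,\qquad c_{t,\tau}=q_\tau+\xi^2w_{t,\tau}.$$

The noise is proportional to

$$\mathcal E_0=\sum_{m,\tau}\sqrt m\;a_{m,-\tau}\circ s_1\circ q_\tau .$$

The weights $\sqrt m$ make $\{(t,+),(t,-)\}$ the best pair to remove at each step $t\le n-2$. Its removal multiplies the error in the remaining slices by almost $3R$.

## V. Conclusions

In the small-noise limit, the worst-case growth of rank splitting along a paired tree is $(\Theta(\kappa_1\kappa_2))^{h-1}$. Sequential deflation can thus be exponentially less accurate than a joint fit. For polynomially conditioned factors, this remains true when each rank-2 step is solved globally. For bounded condition numbers, halving limits the growth to a polynomial in $R$, and an adapted tree limits it to a constant.

The lower bounds concern worst-case tensors and the output before any joint refinement. They do not conflict with good accuracy when only a few components are extracted. It remains open whether some order of rank-2 deflation always achieves growth polynomial in $R$ and the condition numbers.

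## Appendix A: Proof of Lemma 1

Choose the compressing bases smoothly in $\varepsilon$. Their derivatives contribute to $\dot{\mathcal Z}(0)$ only terms of the form $\mathcal Y_S\times_kW$, which lie in $\mathsf T$. The same holds for the two blocks, and the motion of the bases changes a residual of size $O(\varepsilon)$ by $O(\varepsilon^2)$. We may therefore work in the fixed space $\mathsf V_S\cong\mathbb R^{m\times m\times m}$.

We use Jennrich's pencil argument [12]. Choose $x,y$ such that the ratios $c_r^Tx/c_r^Ty$, $r\in S$, are finite and distinct. Let $Z_x,Z_y$ be the mode-3 contractions of a tensor $\mathcal Z$ near $\mathcal Y_S$. Then $Z_xZ_y^{-1}$ has simple real eigenvalues indexed by $S$, and its spectral projectors $P_{S'}(\mathcal Z)$ are smooth in $\mathcal Z$.

Suppose that $\mathcal Z=\mathcal G+\mathcal H$ with the multilinear ranks in (1). Since $Z_y$ is invertible, the mode-1 spaces of the two blocks are complementary, and so are their mode-2 spaces. In adapted bases, $Z_x$ and $Z_y$ are block diagonal. Both mode-1 spaces are then invariant under $Z_xZ_y^{-1}$. Hence

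$$\mathcal G=\mathcal Z\times_1P_{S'}(\mathcal Z)\quad\text{for some }S'\text{ with }|S'|=K. \tag{4}$$

Tensors of fixed multilinear rank form a smooth manifold [13]. Its tangent space at $\mathcal Y_{S'}$ is spanned by $\mathsf V_{S'}$ and the tensors $\mathcal Y_{S'}\times_kW$. By (4), the map $(\mathcal G,\mathcal H)\mapsto\mathcal G+\mathcal H$ has a smooth left inverse near $(\mathcal Y_{S'},\mathcal Y_{S''})$. Its local image is thus an embedded manifold with tangent space $\mathsf T_S+\mathsf V_{S'}+\mathsf V_{S''}$. Again by (4), these finitely many manifolds contain all feasible sums near $\mathcal Y_S$.

The nearest-point map onto each manifold is locally single-valued and smooth. Its derivative at $\mathcal Y_S$ is the orthogonal projector onto the tangent space. Any feasible sum that fits $\mathcal Z(\varepsilon)$ at least as well as $\mathcal Y_S$ lies within $O(\varepsilon)$ of $\mathcal Y_S$. This proves (a) and the formula for the residual.

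Finally, $\dot{\mathcal G}\in\mathsf V_{S'}+\mathsf T$ and $\dot{\mathcal H}\in\mathsf V_{S''}+\mathsf T$, and their sum is $\dot{\mathcal Z}-\mathcal D$. The spaces $\mathsf V_{S'}$ and $\mathsf V_{S''}$ are independent modulo $\mathsf T$, which gives the rest of (b). ∎

## Appendix B: Proof of Theorem 1

### Part (a)

Fix a node $S=S'\cup S''$, and put $\mathcal Z=\mathcal X-\mathcal D$ in (2). On the range of $A_S$, let $P_1'$ project onto the range of $A_{S'}$ along that of $A_{S''}$. Define $P_2'$ likewise for $B$. Let $Q'$ be the *orthogonal* projector onto $\operatorname{span}\{c_r:r\in S'\}$.

The map $P_1'\otimes P_2'\otimes Q'$ fixes $\mathsf V_{S'}$ and annihilates $\mathsf V_{S''}$. It also sends $\mathsf T_S$ into $\mathsf T_{S'}$. Indeed, a basis tensor $a_i\circ b_k\circ c_l$ of $\mathsf T_S$ survives only if $i,k\in S'$, and if then $l\notin S'$, we must have $i=k$. We may therefore take

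$$\mathcal X'=\mathcal Z\times_1P_1'\times_2P_2'\times_3Q',$$

and similarly for $\mathcal X''$.

Let $\sigma$ be the largest principal cosine between the ranges of $A_{S'}$ and $A_{S''}$. Wielandt's inequality [14, Section 7.4] gives $(1+\sigma)/(1-\sigma)\le(\operatorname{cond}A_S)^2$. Applying the definition of $\sigma$ to mode-1 fibres yields

$$(1-\sigma)\big(\|\mathcal Z\times_1P_1'\|^2+\|\mathcal Z\times_1P_1''\|^2\big)\le\|\mathcal Z\|^2,$$

$$\|L_{S'}\mathcal X'+L_{S''}\mathcal X''\|^2\le(1+\sigma)\,\ell^2\big(\|\mathcal X'\|^2+\|\mathcal X''\|^2\big),$$

where $\ell=\max(\|L_{S'}\|,\|L_{S''}\|)$. Also $\|P_2'\|,\|P_2''\|\le\operatorname{cond}B_S$.

Put $\gamma_S=\operatorname{cond}A_S\cdot\operatorname{cond}B_S$. Since $\mathcal D$ is orthogonal to $\mathsf V_{S'}+\mathsf V_{S''}$, we obtain $\|L_S\mathcal X\|^2\le\|\mathcal D\|^2+\gamma_S^2\ell^2\|\mathcal Z\|^2$. As $\|\mathcal X\|^2=\|\mathcal D\|^2+\|\mathcal Z\|^2$,

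$$\|L_S\|\le\max(1,\gamma_S\,\ell). \tag{5}$$

Now $\gamma_S\le\kappa_1\kappa_2$, and $L_S=0$ at leaves. Induction on the height proves (a).

### Part (c)

When $A=I$, the space $\mathsf T_S+\mathsf V_{S'}+\mathsf V_{S''}$ is an orthogonal sum of mode-1 slices. For $j\in S''$, its $j$th slice is spanned by

$$b_rc_r^T,\quad b_jc_r^T,\quad b_rc_j^T\quad(r\in S),\qquad b_kc_l^T\quad(k,l\in S''). \tag{6}$$

The first three families span the $j$th slice of $\mathsf T_S$.

For $\kappa\le26$ the claim follows from $g\ge1$. Otherwise use Example 1, with $\xi<\frac14$ chosen so that $(5+\xi^2)/\xi=\kappa$. After reordering, $B$ and $C$ have the form

$$\begin{pmatrix}\xi I&0\\W&I\end{pmatrix},\qquad\|W\|\le2 .$$

Such a matrix has squared norm at most $5+\xi^2$, and its inverse has squared norm at most $(5+\xi^2)/\xi^2$. Its condition number is thus at most $\kappa$. Moreover, $\kappa/\mu=(5+\xi^2)(5+2\xi^2)<26$.

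Suppose first that the tree is paired. In every mode, the columns indexed by $S_t$ span the coordinate space of $S_t$. For $t\le n$, put

$$M=(s_t+d_t)\,c_{\alpha_t}^T+s_{t+1}d_t^T .$$

Then

$$b_{\alpha_t}c_{\alpha_t}^T=\xi M+s_{t+1}(s_{t+1}+s_{t+2})^T,\qquad\|M\|^2=5+2\xi^2,\qquad\langle s_ts_{t+1}^T,M\rangle=1 .$$

Let $D=s_ts_{t+1}^T-\mu\xi M$, so that $D\perp M$. The matrix $D$ vanishes on $S_{t+1}\times S_{t+1}$, on row and column $j$, and on all diagonal positions other than $\alpha_t$. It is therefore orthogonal to all of (6), that is, $e_j\circ D\in\mathsf N_{F_t,S_{t+1}}$. Furthermore,

$$s_ts_{t+1}^T=D+\mu\big(b_{\alpha_t}c_{\alpha_t}^T-s_{t+1}s_{t+1}^T\big)-\mu\,s_{t+1}s_{t+2}^T . \tag{7}$$

The bracket lies in the $j$th slice of $\mathsf T$. So the error $e_j\circ s_t\circ s_{t+1}$ becomes $-\mu\,e_j\circ s_{t+1}\circ s_{t+2}$ on $S_{t+1}$, and zero on $F_t$.

In a general tree, $\beta_t$ is removed one split before $\alpha_t$. After the first of these splits, the mode-2 space contains $s_t+d_t$ and is orthogonal to $s_t-d_t$. By (6), this split discards $\frac12(s_t-d_t)s_{t+1}^T$ and passes on $\frac12(s_t+d_t)s_{t+1}^T$. The latter matrix also has inner product 1 with $M$. The argument above applies to it at the second split, with the same outcome.

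In both cases we reach a node $S$ containing no $\alpha_t$, with error

$$\mathcal X=(-\mu)^n\,e_j\circ s_{n+1}\circ s_{n+2}.$$

All factor columns indexed by $S$ are standard basis vectors, so $\mathcal X\perp\mathsf T_S$. Since $\mathcal X-L_S\mathcal X\in\mathsf T_S$, we have $\|L_S\mathcal X\|\ge\mu^n$. All earlier residuals are orthogonal to $\mathsf V_S$. Hence $g\ge\mu^n\ge(\kappa/26)^n$.

### Part (b)

If $h=1$ or $\kappa_1<180$, the claim follows from (c) with $\kappa=\kappa_2$. Otherwise use Example 2, with $\xi_1=6/\kappa_1$ and $\xi_2=18/\kappa_2$.

The matrix $A$ has the block form above, so $\operatorname{cond}A\le6/\xi_1$. Let $U$ be the principal submatrix of $B$ on the indices other than the $\alpha_t$. Since $s_t=u_t-\frac12u_{t+1}$, its singular values lie in $[\frac23,2]$. The matrix $B$ is $\operatorname{diag}(I,U)$ times a matrix of the block form above. Hence $\operatorname{cond}B\le18/\xi_2$.

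Fix $t\le n$ and put $J=\{j,\alpha_t,\dots,\alpha_n\}$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the complements of $\{a_r\}_{r\in J}$ and $\{b_r\}_{r\in J}$. Put

$$v=\tfrac12(s_t-d_t),\qquad x=\tfrac12(s_t+d_t),\qquad y=x+\tfrac12u_{t+1},$$

so that $s_t=v+x$ and $u_t=v+y$. Both projectors fix $v$. The vectors $\bar x=\Pi_1x$, $\bar y=\Pi_2y$ and $\bar u=\Pi_2u_{t+1}$ are orthogonal to $v$. Define

$$M=vv^T+v\bar y^T+\bar xv^T,\qquad\lambda=\frac{\bar u^T\bar y}{\frac12+\|\bar x\|^2+\|\bar y\|^2},\qquad D=v\bar u^T-\lambda M .$$

Then $D\perp M$, and none of these quantities depends on $\zeta$.

*The tensor $D\circ e_j$ lies in $\mathsf N_{F_t,S_{t+1}}$.* For $l\in S_t$, we have $e_j^Tc_l\ne0$ only if $l\in J$. It thus suffices to check that $a_i^TDb_k=0$ in three cases.

- If $i$ or $k$ lies in $J$, this follows from $D=\Pi_1D\Pi_2$.
- If $i,k\in S_{t+1}$, it holds because each term of $D$ has a factor $v$.
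- If $i,k\in F_t\setminus\{\alpha_t\}$, only $i=k=\beta_t$ meets the support of $D$. In that case $s_t^TDu_t=\langle D,M+\bar x\bar y^T\rangle=0$.

*The next error.* Modulo $\{a_r\}_{r\in J}$ we have $\bar x\equiv-s_{t+1}/(2\xi_1)$. Modulo $\{b_r\}_{r\in J}$ we have $\bar y\equiv\frac12u_{t+1}-u_{t+2}/(2\xi_2)$. So, modulo matrices $a_rz^T$ and $zb_r^T$ with $r\in J$,

$$\begin{aligned}s_tu_{t+1}^T-D&\equiv\lambda s_tu_t^T+\bar x(\bar u-\lambda\bar y)^T\\&\equiv\lambda s_tu_t^T-\frac{2-\lambda}{4\xi_1}s_{t+1}u_{t+1}^T-\frac{\lambda}{4\xi_1\xi_2}s_{t+1}u_{t+2}^T .\end{aligned}$$

Take the outer product with $e_j$. The first two terms of the last line then lie in $\mathsf T_{S_t}$. The omitted terms lie within $O(\zeta)$ of $\mathsf T_{S_t}$, because $c_r=e_j+O(\zeta)$ for $r\in J$. By (a), the maps $L_S$ are bounded independently of $\zeta$. Therefore

$$L_{S_t}(s_t\circ u_{t+1}\circ e_j)=D\circ e_j-\frac{\lambda}{4\xi_1\xi_2}L_{S_{t+1}}(s_{t+1}\circ u_{t+2}\circ e_j)+O(\zeta).$$

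*The size of $\lambda$.* At $\xi_2=0$ we would have $\bar u=s_{t+1}$ and $\bar u^T\bar y=\frac12$. There the matrix $[b_r]_{r\in J}$ has smallest singular value at least $\frac23$. Restoring $\xi_2$ perturbs it by $\sqrt2\,\xi_2$ in norm, which moves $\Pi_2$ by at most $\frac32\sqrt2\,\xi_2<0.22$.

Since $\|u_{t+1}\|^2\le\frac43$ and $\|y\|^2\le\frac56$, it follows that $\bar u^T\bar y\ge\frac14$. The denominator of $\lambda$ is less than 2, so $\lambda\ge\frac18$.

Each step thus gains at least $1/(32\xi_1\xi_2)=\kappa_1\kappa_2/3456$. Concluding as in (c), and using $\|\mathcal E\|\le2/\sqrt3$,

$$\liminf_{\zeta\to0}g\ \ge\ \frac{\sqrt3}2\Big(\frac{\kappa_1\kappa_2}{3456}\Big)^{h-1}>\Big(\frac{\kappa_1\kappa_2}{5000}\Big)^{h-1}.$$

A sufficiently small $\zeta>0$ proves (b). ∎

## Appendix C: Proof of Theorem 2

There are finitely many sequences of pairs. By Lemma 1, for small $\varepsilon$ every run removes at each step a pair that minimises $\|\mathcal D\|$ in (2). The successive residuals $\mathcal D_1,\mathcal D_2,\dots$ are mutually orthogonal, since each is orthogonal to the space $\mathsf V_S$ containing all later ones. Thus $\|L\mathcal E\|^2=\sum_t\|\mathcal D_t\|^2$.

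### Part (a)

Use Example 3. For $t<n$,

$$2\xi s_t=b_{t,+}+b_{t,-}-f_+-f_-,\qquad 2(\xi^2d_t+s_{t+1})=b_{t,+}-b_{t,-}-f_++f_- .$$

Each mode-2 basis vector is therefore a combination of columns of $B$ whose coefficient vector has norm at most $2\xi^{-3}$. The columns have squared norm at most 3. Using Frobenius norms, $\operatorname{cond}B\le2\sqrt3\,R\,\xi^{-3}<100R^4$. Similarly, $\operatorname{cond}C\le2R\,\xi^{-2}=18R^3$.

Start from the noise $\mathcal E_0$. We show by induction that before step $t\le n-1$ the remaining set is $S_t=\{(m,\tau):m\ge t\}$, with error

$$\xi^{1-t}\sum_{m\ge t,\ \tau}x_{m,\tau}\;a_{m,-\tau}\circ s_t\circ q_\tau,\qquad m\big(1-8(t-1)\xi^2\big)\le x_{m,\tau}^2\le m. \tag{8}$$

This holds for $t=1$. Call $\xi^{2t-2}\|\mathcal D\|^2$ the *cost* of a candidate pair. By (6), it is a sum over the slices $j=(m,-\tau)$.

*Slices in the removed pair.* Here (6) spans only the $j$th slice of $\mathsf T_{S_t}$. Put

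$$\phi=\sum_{l=t}^n(-\tau\xi)^{l-t}s_l+\nu f_{-\tau}.$$

Then $\phi\perp b_{l,\tau}$ for all $l\ge t$. A suitable $\nu$ with $|\nu|\le2\xi$ also gives $\phi\perp b_j$. Since $q_\tau\perp c_{l,-\tau}$ for all $l$, the matrix $\phi q_\tau^T$ is orthogonal to (6).

This matrix has inner product 1 with $s_tq_\tau^T$, and squared norm at most $1+6\xi^2$. The slice therefore costs between $(1-6\xi^2)x_{m,\tau}^2$ and $x_{m,\tau}^2$.

*Other slices, when $\{(t,+),(t,-)\}$ is removed and $t\le n-2$.* Let $\hat b$ be the component of $b_{t,\tau}$ orthogonal to $b_j$, and put

$$M=(\xi s_t+\tau\xi^2d_t)\,q_\tau^T+\xi^2\,\hat b\,w_{t,\tau}^T .$$

Up to a multiple of $b_jw_{t,\tau}^T$,

$$M=b_{t,\tau}c_{t,\tau}^T-b_{n,\tau}c_{n,\tau}^T-\tau s_{t+1}q_\tau^T. \tag{9}$$

Hence $M$ can replace the generator $b_{t,\tau}c_{t,\tau}^T$ in (6). Both $M$ and $s_tq_\tau^T$ are orthogonal to all the other generators, for the following reasons.

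- The vectors $s_t,d_t$ are orthogonal to every $b_r$ with $r\in S_{t+1}$, and $w_{t,\tau}$ is orthogonal to every such $c_r$.
- The vectors $q_\tau,w_{t,\tau}$ are orthogonal to $c_j$ and $c_{t,-\tau}$.
- The vector $\hat b$ is orthogonal to $b_j$.

The projection of $s_tq_\tau^T$ onto (6) is thus $(\theta/\xi)M$, where $\theta=\xi^2/\|M\|^2\in[1-4\xi^2,1]$. The slice costs $(1-\theta)x_{m,\tau}^2\le4\xi^2m$. By (9), its new error has the form (8) at step $t+1$, with $x_{m,\tau}$ replaced by $-\tau\theta x_{m,\tau}$. The bounds in (8) persist because $\theta^2\ge1-8\xi^2$.

*Comparison.* For $t\le n-2$, the pair $\{(t,+),(t,-)\}$ costs at most

$$2t+4\xi^2n(n+1)\le2t+\tfrac29 .$$

In any other pair, the two values of $m$ sum to at least $2t+1$. Its own two slices already cost at least

$$(2t+1)(1-8t\xi^2)\ge2t+1-16n^2\xi^2=2t+\tfrac59 .$$

So the global minimiser removes $\{(t,+),(t,-)\}$, which completes the induction.

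At step $n-1$, every pair costs at least $2(n-1)(1-8n\xi^2)\ge n$. Since $\|\mathcal E_0\|^2=n(n+1)$ and $n\ge3$,

$$\frac{\|L\mathcal E_0\|}{\|\mathcal E_0\|}\ge\frac{(3R)^{n-2}}{\sqrt{n+1}}>R^{n-2}.$$

The inequality is strict, so the $O(\varepsilon^2)$ remainder is absorbed for small $\varepsilon$.

### Part (b)

Rescaling a factor matrix changes none of the subspaces in (2). We may thus assume that each factor has smallest singular value 1. Let $|\mathcal X|$ be the Euclidean norm of the coefficients of $\mathcal X$ in the basis $a_i\circ b_k\circ c_l$. Then $|\mathcal X|\le\|\mathcal X\|\le\Gamma|\mathcal X|$.

Put $\Phi_t=1+\sum_{l<t}\|\mathcal D_l\|^2$. The error before step $t$ equals $\mathcal E-\sum_{l<t}\mathcal D_l$ modulo $\mathsf T$. Its coefficients on triples of distinct indices therefore have sum of squares at most $2\Phi_t$.

For any pair, $\|\mathcal D\|^2$ is at most $\Gamma^2$ times the part of this sum over the triples that meet the pair. Partition the $2m$ remaining indices into $m$ pairs. Each triple meets at most three of them, so the best pair satisfies $\|\mathcal D_t\|^2\le6\Gamma^2\Phi_t/m$. Consequently

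$$\|L\mathcal E\|^2\le\prod_{m=2}^{R/2}\Big(1+\frac{6\Gamma^2}m\Big)\le(R/2)^{6\Gamma^2}<R^{6\Gamma^2}.\qquad∎$$

## Appendix D: Proof of Theorem 3

We use the paving theorem of Marcus, Spielman and Srivastava [15] in the following form. *There is an absolute constant $r$ such that the index set of any real symmetric matrix with zero diagonal can be partitioned into at most $r$ parts, each giving a principal submatrix of at most half the norm.* Iterating such partitions with summable losses is a known device; see [16].

The maps $L_S$ are unchanged by column scalings, so $\gamma_S$ in (5) may be computed with any scaling. The original scaling gives $\gamma_S\le\kappa^2$.

Let $\Delta_A$ and $\Delta_B$ be the Gram matrices of the normalised columns of $A$ and $B$, minus the identity. They have zero diagonal and norm at most $\kappa^2$.

Build the tree in rounds $k=0,1,\dots$. In each round, pave both matrices on every current set and take the common refinement. Realise this partition by at most $p=\lceil2\log_2r\rceil$ levels of binary splits, stopping at sets of size at most two.

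On every set split in round $k$, both submatrices have norm at most $\delta_k=2^{-k}\kappa^2$. For $k\ge k_0=\lceil2\log_2\kappa\rceil+1$ we have $\delta_k\le\frac12$, and the normalised columns give

$$\gamma_S\le\frac{1+\delta_k}{1-\delta_k}\le e^{3\delta_k}.$$

After finitely many rounds, $\delta_k$ is below the modulus of every nonzero entry of $\Delta_A$ and $\Delta_B$. The remaining submatrices are then zero, and we finish the tree arbitrarily with $\gamma_S=1$.

By (5), $g$ is at most the largest product of the $\gamma_S$ along a path. Since $\sum_{k\ge k_0}\delta_k\le1$,

$$g\le\big(e^3\kappa^{2k_0}\big)^p\le\exp\big(c\,(1+\log^2\kappa)\big).\qquad∎$$

## References

[1] A. Stegeman and P. Comon, "Subtracting a best rank-1 approximation may increase tensor rank," *Linear Algebra Appl.*, vol. 433, 2010.

[2] A.-H. Phan, P. Tichavský and A. Cichocki, "Tensor deflation for CANDECOMP/PARAFAC—Part I: Alternating subspace update algorithm," *IEEE Trans. Signal Process.*, vol. 63, no. 22, 2015.

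[3] A.-H. Phan, P. Tichavský and A. Cichocki, "Tensor deflation for CANDECOMP/PARAFAC—Part II: Initialization and error analysis," *IEEE Trans. Signal Process.*, vol. 63, no. 22, 2015.

[4] A.-H. Phan, P. Tichavský and A. Cichocki, "Tensor deflation for CANDECOMP/PARAFAC. Part 3: Rank splitting," arXiv preprint, June 2015.

[5] P. Tichavský, A.-H. Phan and Z. Koldovský, "Cramér-Rao-induced bounds for CANDECOMP/PARAFAC tensor decomposition," *IEEE Trans. Signal Process.*, vol. 61, no. 8, 2013.

[6] C. Mu, D. Hsu and D. Goldfarb, "Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[7] M. Wang and Y. S. Song, "Tensor decompositions via two-mode higher-order SVD (HOSVD)," arXiv:1612.03839.

[8] C. Beltrán, P. Breiding and N. Vannieuwenhoven, "Pencil-based algorithms for tensor rank decomposition are not stable," *SIAM J. Matrix Anal. Appl.*, vol. 40, 2019.

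[9] E. Evert, M. Vandecappelle and L. De Lathauwer, "A recursive eigenspace computation for the canonical polyadic decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 43, 2022.

[10] J. H. Wilkinson, "Error analysis of direct methods of matrix inversion," *J. ACM*, vol. 8, 1961.

[11] P. Breiding and N. Vannieuwenhoven, "The condition number of join decompositions," *SIAM J. Matrix Anal. Appl.*, vol. 39, 2018.

[12] R. A. Harshman, "Foundations of the PARAFAC procedure," *UCLA Working Papers in Phonetics*, vol. 16, 1970.

[13] O. Koch and C. Lubich, "Dynamical tensor approximation," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[15] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

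[16] S. Nitzan, A. Olevskii and A. Ulanovskii, "Exponential frames on unbounded sets," *Proc. Amer. Math. Soc.*, vol. 144, 2016.
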